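# Asymptotically Exact Backward Reachability with Integral Quadratic Constraints for a Class of Uncertain Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipation inequalities with integral quadratic constraints (IQCs) certify subsets of the backward reachable set of an uncertain system. We let the storage function depend on the running values of the IQC integrals, and we let the controller switch. The resulting conditions contain those of Yin, Seiler and Arcak. We prove that they are also necessary in the following setting. The plant is polynomial and is affine in the disturbance and the perturbation output. The perturbation input depends only on the state and the control. The state constraint and target are open semialgebraic sets, the former bounded, and the input polytope is compact with nonempty interior. The perturbation class is gain-bounded, closed, and invariant under scaling and time shifts. Such classes include LTI unmodeled dynamics, uncertain delays, real parameters and slope-restricted nonlinearities. Every state that a causal, piecewise continuous controller can steer then has a sum-of-squares certificate. For a fixed polynomial controller, certificates come from semidefinite programs that converge in volume. Controllers are found by enumeration. In an example, the earlier conditions certify nothing for any filter and multiplier, while the new ones recover the whole set.

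## I. Introduction

A state belongs to the backward reachable set (BRS) if some controller brings it to a target at a given time while respecting the constraints. Safety guarantees rest on inner-approximations of this set, and every state that an approximation misses is lost from the operating envelope.

For finite-dimensional models with pointwise bounded disturbances, the BRS is characterized by a Hamilton–Jacobi equation [2]. Without control inputs, it can be approached from inside by sum-of-squares (SOS) programs [3], [4]. Converse theorems for barrier certificates are also available [5], [6]. Perturbations with unmeasured dynamics of unknown order are usually described by IQCs [7]. Yin, Seiler and Arcak [1] combined hard and soft IQCs with a dissipation inequality to inner-approximate the BRS. Later work treats barrier functions with IQCs [8], multi-objective synthesis [9] and integral polynomial constraints [10].

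The conditions in [1], [8]–[10] are sufficient conditions. The closest exactness result we know is due to Rousse, Garoche and Henrion [11]. It describes the forward reachable set of an LTI plant with a given input, over all signals that satisfy one IQC. The converse theorems in [12] concern robust stability. We know of no result showing that IQC certificates recover the BRS of a nonlinear controlled plant under the actual perturbations, such as delays or LTI dynamics.

In this paper we prove such a result. The contributions are as follows.

1. We extend the theorems of [1] to storage functions that depend on the IQC integrals (Theorem 1). Treating such an integral as a state is an idea found in [11], [13].
2. We determine which perturbation classes are described exactly by a gain bound and countably many hard IQCs that are concave in the perturbation output (Theorem 2). For LTI unmodeled dynamics, the multipliers already used in [1] suffice.
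3. For these classes, the BRS *equals* the union of the SOS-certified sets (Theorem 3). This requires Assumption 1: a polynomial plant, affine in the disturbance and perturbation output, with no feedthrough from these to the perturbation input, and regular constraint sets. The BRS is taken over causal, piecewise continuous controllers with arbitrary memory that measure the plant state.
4. If in addition the feedback is a single polynomial and the perturbations share a Lipschitz constant, a filter of order $\nu$ costs at most $O(1/\nu)$ in target margin (Theorem 4).

We do not bound the polynomial degrees, the number of IQCs or the size of the controller.

Section II gives the setup and the sufficient conditions. Section III treats exact IQC descriptions, and Section IV proves necessity. Section V contains two examples, and Section VI concludes.

### A. Notation

The $\mathcal L_2[0,t]$ norm is $\|\cdot\|_t$, with $\|\cdot\|=\|\cdot\|_T$. Weak convergence is written $\rightharpoonup$, and $H^1$ is the Sobolev space on $[0,T]$. A *basic set* has the form $S=\{g_1\ge0,\dots,g_r\ge0\}$ with polynomials $g_i$. The set $\mathcal Q(S)$ consists of the polynomials $\Sigma_0+\sum_i g_i\Sigma_i$ with each $\Sigma_i$ SOS. For a finite union of basic sets, membership is required for each piece. The letter $c$ denotes constants that may change from line to line.

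## II. Backward Reachability with IQC Budgets

### A. Problem Setup

Consider
$$\dot x_G=f(x_G,w,d,u),\qquad v=h(x_G,w,d,u),\qquad w=\Delta(v).\tag{1}$$
Here $\Delta$ belongs to a nonempty class $\boldsymbol\Delta$ of causal operators from $\mathcal L_2^{n_v}[0,T]$ to $\mathcal L_2^{n_w}[0,T]$. The disturbance satisfies $\|d\|\le R$. We are given an input polytope $U$, a state constraint $X$ and a target $X_T$. Write $\omega=(w,d)$. Let $\mathcal G_t$ be the set of restrictions to $[0,t]$ of all pairs $(v,\Delta(v))$ with $\Delta\in\boldsymbol\Delta$.

A *solution* on $[0,t]$, $0\le t\le T$, consists of an absolutely continuous state and $\mathcal L_2$ signals that satisfy (1) for some $\Delta\in\boldsymbol\Delta$, with $\|d\|_t\le R$. It *fails* if $x_G(t)\notin X$, or if $t=T$ and $x_G(T)\notin X_T$.

**Definition 1.** A *controller* is a causal map $\kappa$ from continuous state paths to measurable $U$-valued inputs that is piecewise continuous in the following sense. There are times $0=t_0<\dots<t_L=T$ such that, once the path is fixed on $[0,t_i]$, the input on $[t_i,t_{i+1}]$ depends continuously on the path, from the supremum norm to $\mathcal L_2$. The *BRS* is the set of $\xi$ for which there is a controller such that no closed-loop solution from $x_G(0)=\xi$ fails.

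The dependence on the path over $[0,t_i]$ is unrestricted. Thus Definition 1 includes continuous feedback, all sampled-data controllers, and all causal strategies with a positive delay. The requirement concerns all solutions, so well-posedness is not assumed.

The next assumption is used for the SOS program and for necessity, but not for Theorem 1.

**Assumption 1.**
(i) $f$ is polynomial, and affine in $\omega$.
(ii) $h$ is a polynomial in $(x_G,u)$ alone.
(iii) $X$ is bounded, and the complements of $X$ and $X_T$ are finite unions of basic sets.
(iv) $U$ is compact with nonempty interior.

Since $h$ may depend on $u$, actuator uncertainty is allowed.

### B. Integral Quadratic Constraints

Let $\Psi_j$ be a stable LTI filter with zero initial state, input $(v,w)$ and output $z_j$. Let $M_j$ be symmetric. Define the *budgets*
$$e_0(t)=R^2-\|d\|_t^2,\qquad e_j(t)=\int_0^t z_j^\top M_jz_j\,d\tau\quad(j\ge1).\tag{2}$$
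The class $\boldsymbol\Delta$ satisfies the *hard IQC* $(\Psi_j,M_j)$ if $e_j\ge0$ on $[0,T]$ for every pair in $\mathcal G_T$.

An IQC with a terminal cost $x_\psi(t)^\top Yx_\psi(t)$ on the filter state [14] is also a hard IQC. To see this, take $(x_\psi,v,w)$ as the output and add the derivative of the cost to the integrand. The soft IQCs of [1] are used through such a cost [15], so they are included.

**Definition 2.** A list $(\Psi_j,M_j)_{j\ge1}$ of hard IQCs satisfied by $\boldsymbol\Delta$ is *admissible* if the first integrand is $\sigma^2|v|^2-|w|^2$ for some $\sigma$, and every integrand is concave in $w$. It is *complete* if, in addition, for each $t\in(0,T]$, every pair in $\mathcal L_2[0,t]$ with $e_j\ge0$ on $[0,t]$ for all $j\ge1$ belongs to $\mathcal G_t$.

Repetitions are allowed, so finite lists are covered. For an admissible list, suppose $v_n\to v$ and $\omega_n\rightharpoonup\omega$ in $\mathcal L_2$, and $\tau_n\to\tau$. Then the filter states converge uniformly, and
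$$\limsup_n e_{j,n}(\tau_n)\le e_j(\tau).\tag{3}$$
Indeed, the filter states are bounded in $H^1$ and converge pointwise. All terms in $e_{j,n}(\tau_n)$ therefore converge, except a negative semidefinite form in $1_{[0,\tau_n]}\omega_n$. That form is weakly upper semicontinuous.

### C. Robust Backward Reachability

Take $N$ hard IQCs, and let $x_\psi$ be the state of a joint realization of their filters. The extended state $x=(x_G,x_\psi,e_0,\dots,e_N)$ obeys an equation $\dot x=F(x,\omega,u)$ and starts at $x^0(\xi)=(\xi,0,R^2,0,\dots,0)$. The controller sees neither $x_\psi$ nor $e$.

A *switched controller* is a finite tree with root $o$, in the spirit of [16]. Node $q$ carries an interval $I_q=[a_q,b_q]$ of positive length and a continuous law $u=k_q(t,x_G)$. The root starts at $0$, the leaves end at $T$, and each child starts when its parent ends. Every non-root node has a nonempty closed *guard* $C_q$, and the guards of the children of a node cover $X$. At time $b_q$ the controller passes to any child whose guard contains $x_G(b_q)$. A one-node tree is ordinary state feedback.

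For $\rho\in(0,\infty]$, put
$$K=\{x:e\ge0,\ |x|\le\rho\},\qquad D_q=I_q\times K,$$
$$F_q(t,x,\omega)=F(x,\omega,k_q(t,x_G)),\qquad \mathcal L_qV=\partial_tV+\partial_xV\cdot F_q .$$

**Theorem 1.** *Let $\boldsymbol\Delta$ satisfy the $N$ hard IQCs. Given a switched controller and $\mathcal C^1$ functions $V_q$, set $\Omega_q=\{(t,x)\in D_q:V_q(t,x)<0\}$. Suppose that at every point of every $\Omega_q$,*
$$\mathcal L_qV_q\le0\quad\text{for all }\omega,\tag{4a}$$
$$|x|<\rho,\quad x_G\in X,\quad k_q(t,x_G)\in U,\quad\text{and }x_G\in X_T\text{ if }t=T,\tag{4b}$$
$$V_{q'}\le V_q\quad\text{if }t=b_q\text{ and }q'\text{ is a child with }x_G\in C_{q'}.\tag{4c}$$
*Define the certified set $\Omega=\{\xi:(0,x^0(\xi))\in\Omega_o\}$. Then closed-loop solutions from $\Omega$ remain in $\Omega_q$ while node $q$ is active, and $\Omega\subseteq\mathrm{BRS}$.*

*Proof.* Suppose a solution enters node $q$ inside $\Omega_q$. Let $\tau$ be the supremum of the times up to which it stays there. By (4a), $V_q(\tau,x(\tau))<0$, so $(\tau,x(\tau))\in\Omega_q$. By (4b), $|x(\tau)|<\rho$. Since $e\ge0$ along every solution, continuity forces $\tau$ to be $b_q$ or the end of the solution. At $b_q<T$ a child is available by (4b), and (4c) places the solution in $\Omega_{q'}$. Induction and (4b) show that no solution fails.

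Finally, fix a rule for choosing children and project each $k_q$ onto $U$. This changes nothing on $\Omega_q$ and gives a controller in the sense of Definition 1. ∎

Theorem 1 of [1] assumes $\partial_tV+\partial_xV\cdot F+z^\top Mz\le|d|^2$ on $\{V\le\gamma+R^2\}$, for a function $V(t,x_G,x_\psi)$ and disturbances with $\|d\|<R$. It follows by taking one node, $N=1$, $\rho=\infty$, $X=\mathbb R^{n_G}$ and
$$V_o=V+e_0+e_1-\gamma-R^2,$$
and applying Theorem 1 with each disturbance bound $R'<R$. The same argument gives Theorems 2 and 3 of [1], after the controller state is appended to $x_G$ and the terminal cost is absorbed. Thus [1] treats storage functions that are affine in the budgets.

Now let Assumption 1 hold, and use the first $N$ members of an admissible list. Fix a closed ball $\mathcal B\supseteq X$. If $x_G\in\mathcal B$, $u\in U$ and $e_0,e_1\ge0$, then $\omega$ is bounded in $\mathcal L_2$. This gives an a priori bound on $|x|$, and we fix a finite $\rho$ strictly above it.

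Call a switched controller *polynomial* if its laws are polynomials and its guards are basic sets. Define the closed *bad sets*
$$B_q=\{(t,x_G):t\in I_q,\ \text{and } x_G\notin X\text{ or }k_q(t,x_G)\notin\operatorname{int}U\text{ or }(t=T,\ x_G\notin X_T)\},$$
and put $\hat B_q=\{(t,x)\in D_q:(t,x_G)\in B_q\text{ or }|x|=\rho\}$. Let $\mathcal D(\kappa)$ be the set of $\xi$ from which no closed-loop solution meets $B_q$ while in node $q$, whichever children are chosen.

With the volume objective of [3], we obtain the following program in the polynomials $V_q$ and $\pi$:
$$\begin{aligned}
\inf\ &\textstyle\int_{\mathcal B}\pi(\xi)\,d\xi\\
\text{s.t. }&-\mathcal L_qV_q\in\mathcal Q(D_q\times\mathbb R^{n_w+n_d}),\qquad V_q\in\mathcal Q(\hat B_q),\\
&(V_q-V_{q'})|_{t=b_q}\in\mathcal Q(K\cap\{x_G\in C_{q'}\})\quad\text{for each child }q',\\
&\pi\in\mathcal Q(\mathcal B),\qquad \pi-1-V_o(0,x^0(\cdot))\in\mathcal Q(\mathcal B).
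\end{aligned}\tag{5}$$
Here $K$ is described by the $e_j$ and $\rho^2-|x|^2$, and $I_q$ by $(t-a_q)(b_q-t)$. The constraints imply (4). For a fixed controller and a degree bound $2\ell$, problem (5) is a semidefinite program. It is feasible, with $V_q=0$ and $\pi=1$. Denote its value by $J_{N,\ell}$.

## III. Complete Lists of Hard and Soft IQCs

Fix $m>0$. The *filter of order $\nu$* passes each component of $v$ and $w$ through $(s+m)^{-i}$, $i=1,\dots,\nu$, as in [1]. Let $P_\nu$ be the componentwise orthogonal projection of $\mathcal L_2[0,T]$ onto the functions $\exp(m\tau)p(\tau)$, where $p$ is a polynomial of degree less than $\nu$. The terminal state $\psi=x_\psi(T)$ is a coordinate vector for $(P_\nu v,P_\nu w)$. Define
$$\mathcal Y_\nu=\{Y=Y^\top:\ \|v\|^2+\psi^\top Y\psi\ge0\text{ on }\mathcal G_T\}.$$

**Lemma 1.** *Suppose $\mathcal G_T$ is invariant under multiplication by real scalars. Let $(\bar v,\bar w)$ have terminal state $\bar\psi$ and satisfy $\|\bar v\|^2+\bar\psi^\top Y\bar\psi\ge0$ for all $Y\in\mathcal Y_\nu$. Then there are $(v_n,w_n)\in\mathcal G_T$ with*
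$$P_\nu(w_n-\bar w)\to0,\qquad \limsup_n\|v_n-\bar v\|\le2\|\bar v-P_\nu\bar v\|.$$

*Proof.* If $\bar\psi=0$, take the zero pair. Otherwise decompose $\psi=\alpha\bar\psi+\psi^\perp$ with $\psi^\perp\perp\bar\psi$. The form
$$\|v\|^2+n|\psi^\perp|^2-(\|\bar v\|^2+1/n)\,\alpha^2$$
is negative at $(\bar v,\bar w)$, so its matrix is not in $\mathcal Y_\nu$. Hence it is negative at some $(v_n,w_n)\in\mathcal G_T$. There $\alpha\ne0$, and we scale so that $\alpha=1$. Then
$$\|v_n\|^2+n|\psi_n^\perp|^2<\|\bar v\|^2+1/n.$$
Thus $\psi_n\to\bar\psi$, which means $P_\nu v_n\to P_\nu\bar v$ and $P_\nu w_n\to P_\nu\bar w$. By Pythagoras, $\limsup\|v_n-P_\nu v_n\|\le\|\bar v-P_\nu\bar v\|$. The claim follows. ∎

**Theorem 2.** *The class $\boldsymbol\Delta$ has a complete list if and only if the following hold.*

*(a) For some $\sigma$, $\|w\|\le\sigma\|v\|$ on $\mathcal G_T$.*

*(b) $\mathcal G_T$ is invariant under multiplication by real scalars.*

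*(c) For $0<t\le T$, a pair on $[0,t]$ lies in $\mathcal G_t$ exactly when its delay by $T-t$, padded with zeros, lies in $\mathcal G_T$.*

*(d) If $(v_n,w_n)\in\mathcal G_T$, $v_n\to v$ and $w_n\rightharpoonup w$, then $(v,w)\in\mathcal G_T$.*

*In that case one complete list consists of the gain bound and the IQCs*
$$\|v\|_t^2+x_\psi(t)^\top Yx_\psi(t)\ge0,\tag{6}$$
*where $Y$ runs through a countable dense subset of $\mathcal Y_\nu$ for each $\nu$.*

*Proof.* Suppose a complete list exists. Its first member gives (a), homogeneity gives (b), time invariance of the filters gives (c), and (3) gives (d).

Conversely, assume (a)–(d). The gain bound and (6) hold at $t=T$, hence at every $t$ by (c). The integrand of (6) is affine in $w$, so the list is admissible.

Suppose a pair on $[0,t]$ satisfies the list, and let $(\bar v,\bar w)$ be its delay by $T-t$. By density, Lemma 1 applies for every $\nu$. Choose $(v^\nu,w^\nu)\in\mathcal G_T$ with
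$$\|v^\nu-\bar v\|\le2\|\bar v-P_\nu\bar v\|+1/\nu,\qquad\|P_\nu(w^\nu-\bar w)\|\le1/\nu.$$
The projections increase to the identity, so $v^\nu\to\bar v$. By (a) the $w^\nu$ are bounded, so $w^\nu\rightharpoonup\bar w$. Now (d) and (c) put the original pair in $\mathcal G_t$. ∎

**Example 1.** Conditions (a)–(d) hold for:

- a closed ball of $\mathcal H_\infty$;
- constant parameters in a compact set;
- constant delays in a compact interval;
- time-varying gains with $|\delta|\le\sigma$ and $|\dot\delta|\le r$;
- all static maps $\phi$ with $\phi(0)=0$ and slopes in a given compact interval.

Conditions (a) and (c) are immediate. Condition (b) follows from linearity or, in the last case, from replacing $\phi$ by $\alpha\phi(\cdot/\alpha)$. For (d), note that the operators in each class share a Lipschitz constant. By weak-* compactness or the Arzelà–Ascoli theorem, every sequence of them has a subsequence with $\Delta_n(v)\rightharpoonup\Delta(v)$ for some $\Delta$ in the class. Block-diagonal combinations inherit (a)–(d).

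The sets $\mathcal Y_\nu$ may be hard to compute. For the three classes in Examples 1 and 2 of [1], explicit lists are available. Part (i) below is a continuous-time form of the model validation test in [17]. The interpolation step in part (ii) is a case of a result of Lance [18].

**Proposition 1.** *The following lists are complete.*

*(i) For the real LTI systems in $\mathcal H_\infty$ of norm at most $\sigma$: the IQCs $\|\phi w\|_t^2\le\sigma^2\|\phi v\|_t^2$, where $\phi$ runs through the polynomials in $(s+m)^{-1}$ with rational coefficients, starting with $\phi=1$.*

*(ii) For all bounded causal operators satisfying the soft IQC with a rational multiplier $\Pi\in\mathbb{RL}_\infty$, where $\Pi_{11}\succ0$ and $\Pi_{22}\prec0$ on the extended imaginary axis: a gain bound and the hard IQC of a $J$-spectral factorization of $\Pi$.*

*(iii) For $w=\delta v$ with constant $|\delta|\le\sigma$: the gain bound and the constraints $\pm(\psi_i^v\psi_j^w-\psi_j^v\psi_i^w)(t)\ge0$. Here $\psi_i^v$ and $\psi_i^w$ are corresponding states of the filters of all orders.*

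*Proof.* (i) The list is admissible because $\phi$ commutes with $\Delta$. Suppose $(v,w)$ satisfies it at time $t$, and extend both signals by zero to negative times. Let $S$ be the action of $(s-m)/(s+m)$ on complex $\mathcal L_2(-\infty,t]$. After time reversal, $S$ is a backward shift. By density, $\|p(S)w\|_t\le\sigma\|p(S)v\|_t$ for all polynomials $p$. Hence $p(S)v\mapsto p(S)w$ defines an operator of norm at most $\sigma$ on a closed $S$-invariant subspace, and this operator intertwines the two shifts.

By the commutant lifting theorem [19], such an operator extends to an intertwining operator of the same norm on the whole space. These operators are the causal LTI systems in $\mathcal H_\infty$. The real part of the extension is the required $\Delta$.

(ii) The gain bound follows from $\Pi_{22}\prec0$ and causality. By [20] and [21, Theorem 2], $\Pi=\Psi^\sim\operatorname{diag}(I_{n_v},-I_{n_w})\Psi$ with $\Psi$ and $\Psi^{-1}$ stable. Moreover, every operator in the class satisfies $\|z_2\|_\tau\le\|z_1\|_\tau$ for all $\tau$, where $(z_1,z_2)=\Psi(v,w)$. The integrand is concave in $w$ because $\Pi_{22}(\infty)\prec0$.

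On the extended axis, the sign conditions make $\Psi_{11}$ and $\Psi_{22}$ invertible, and make $\Psi_{21}\Psi_{11}^{-1}$ and $\Psi_{12}\Psi_{22}^{-1}$ strict contractions. Scaling the off-diagonal blocks of $\Psi$ down to zero therefore preserves invertibility there. By the argument principle, $\Psi_{22}^{-1}$ is stable.

Now let a pair satisfy the hard IQC on $[0,t]$. Set $z_i=0$ after $t$ and put $\alpha_i(\tau)=\|z_i\|_\tau^2$, so that $\alpha_2\le\alpha_1$. Define $A_i\phi=(\phi\circ\alpha_i)z_i$ for scalar $\phi\in\mathcal L_2[0,\infty)$. With $\chi_\tau$ denoting truncation at $\tau$, a change of variables gives
$$A_i^*A_i=\chi_{\alpha_i(t)},\qquad\chi_\tau A_i=A_i\chi_{\alpha_i(\tau)}.$$
Hence $\Theta=A_2A_1^*$ is a contraction with $\Theta z_1=z_2$. It is causal, since
$$\chi_\tau\Theta=A_2\chi_{\alpha_2(\tau)}\chi_{\alpha_1(\tau)}A_1^*=\chi_\tau\Theta\chi_\tau.$$
By a Neumann series, $\Delta=(\Psi_{22}-\Theta\Psi_{12})^{-1}(\Theta\Psi_{11}-\Psi_{21})$ is bounded and causal. Its graph is given by $z_2=\Theta z_1$. It therefore satisfies the soft IQC and maps $v$ to $w$ on $[0,t]$.

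(iii) The added constraints are pure terminal costs, so the list is admissible. If $v=0$ on $[0,t]$, the gain bound gives $w=0$. Otherwise some $\psi_i^v(t)\ne0$. Put $\delta=\psi_i^w(t)/\psi_i^v(t)$. All filter states driven by $w-\delta v$ vanish at time $t$, so $w=\delta v$. The gain bound gives $|\delta|\le\sigma$. ∎

## IV. Exactness of the Inner-Approximations

Assumption 1 holds throughout this section.

### A. Construction of Storage Functions

Fix an admissible list. For $1\le N\le\infty$, an *$(N,\epsilon)$-path* from $\xi$ on $[0,t]$ consists of bounded Borel functions $x_G,u$ and a signal $\omega\in\mathcal L_2$ such that, for all $\tau\le t$,
$$\Big|x_G(\tau)-\xi-\int_0^\tau f\Big|\le\epsilon,\qquad e_j(\tau)\ge-\epsilon\quad(j\le N).$$
The budgets are computed from (2) with $v=h(x_G,u)$. If $\epsilon=0$ we speak of an *$N$-path*. Solutions with bounded input are $\infty$-paths. If the list is complete, every $\infty$-path is a solution.

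**Lemma 2.** *Consider $(N_n,\epsilon_n)$-paths on $[0,t_n]$ with $N_n\to N$, $\epsilon_n\to0$, and uniformly bounded states and inputs. Extend the states by their final values, and extend $u_n,\omega_n$ by zero. Along a subsequence, $t_n\to t$, $\omega_n\rightharpoonup\omega$, and $x_{G,n}$ converges uniformly to a continuous $x_G$. If also $u_n\to u$ in $\mathcal L_2$, the limit is an $N$-path on $[0,t]$ and (3) applies.*

*Proof.* The constraints on $e_0$ and $e_1$ bound $\omega_n$ in $\mathcal L_2$. The functions $\xi_n+\int_0^{\min(\tau,t_n)}f$ are then bounded in $H^1$, and hence equicontinuous. This gives the subsequence. If $u_n\to u$, then $v_n$ and the coefficients of the affine map $\omega\mapsto f$ converge in $\mathcal L_2$. We can therefore pass to the limit in the integral equation. By (3), the limit budgets with $j\le N$ are nonnegative. ∎

The next proof measures how strongly the dynamics must be perturbed to reach a given point. This follows the spirit of converse barrier theorems [5], [6]. The additional difficulties here are that $\omega$ is unbounded and that there are infinitely many constraints.

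**Proposition 2.** *Consider an admissible list, a polynomial switched controller and a nonempty compact set $X_0$. Suppose no closed-loop $\infty$-path from $X_0$ meets a bad set. Then there is $N_0$ such that, for all $N\ge N_0$ and $\eta>0$, problem (5) has a feasible point of some degree with*
$$V_o(0,x^0(\cdot))<-1\ \text{ on }X_0,\qquad V_o(0,x^0(\cdot))<\eta\ \text{ on }\mathcal B.$$

*Proof.* **Step 1: finitely many IQCs suffice.** Suppose that for every $N$ some closed-loop $N$-path from $X_0$ meets a bad set. Stop each path when this first happens, so that states and inputs are uniformly bounded. Along a subsequence, all paths end in the same node. By Lemma 2 the states converge along a further subsequence, and then so do the inputs. Guards and bad sets are closed, so the limit is a closed-loop $\infty$-path meeting a bad set. This is a contradiction.

Hence there is $N_0$ such that no closed-loop $N_0$-path from $X_0$ meets a bad set. Fix $N\ge N_0$.

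**Step 2: a nonsmooth storage function.** A *trial* for $(t,x)\in D_q$ consists of $\xi\in X_0$, $\omega\in\mathcal L_2$ and a Borel curve $\zeta:[0,t]\to K$ with $\zeta(t)=x$. Its input $u$ is obtained by evaluating, at $\zeta_G$, the laws on the branch from $o$ to $q$. Its *defect* is the largest of the numbers
$$\sup_{\tau\le t}\Big|\zeta(\tau)-x^0(\xi)-\int_0^\tau F(\zeta,\omega,u)\Big|\quad\text{and}\quad\operatorname{dist}(\zeta_G(a_p),C_p),$$
where $p$ ranges over the non-root nodes of the branch. Let $W_q(t,x)$ be the infimum of the defects. Constant curves show that $W_q$ is bounded. From the definition,
$$W_o(0,x^0(\xi))=0\ \ (\xi\in X_0),\qquad W_{q'}(b_q,x)\le W_q(b_q,x)\ \ (x_G\in C_{q'}).\tag{7}$$

Changing $\zeta$ at the single time $t$ shows that $W_q$ is 1-Lipschitz in $x$. Appending a Lipschitz curve $\zeta:[t,t']\to K$, with $[t,t']\subseteq I_q$ and any constant $\omega$, gives
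$$W_q(t',\zeta(t'))\le W_q(t,\zeta(t))+\int_t^{t'}|\dot\zeta-F_q(\tau,\zeta,\omega)|\,d\tau.\tag{8}$$
In particular $W_q(t,x)-ct$ is nonincreasing in $t$. Being also continuous in $x$, the function $W_q$ is Borel.

We claim that for some $\epsilon>0$, $W_q\ge\epsilon$ at all points of $D_q$ within distance $\epsilon$ of $\hat B_q$. Otherwise there are trials with defects $\epsilon_n\to0$ whose endpoints tend to some $(t,x^*)\in\hat B_q$. The $e_0$ and $e_1$ components of the defect bound $\omega_n$ in $\mathcal L_2$. By Gronwall's inequality, the filter component of $\zeta_n$ is within $O(\epsilon_n)$ of the true filter state driven by $(v_n,w_n)$. By Cauchy–Schwarz, the same is true of the budgets. The trials therefore give $(N,O(\epsilon_n))$-paths.

By Lemma 2, a subsequence converges to a closed-loop $N$-path from $X_0$ that ends in node $q$ at time $t$. By Step 1 it meets no bad set, so its extended state satisfies $|x(t)|<\rho$. The points $x^*$ and $x(t)$ have the same plant and filter components, and $0\le e^*\le e(t)$ by (3). Thus $|x^*|<\rho$ and $(t,x_G^*)\notin B_q$. This contradiction proves the claim.

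**Step 3: smoothing.** The set $D_q$ is compact and convex, with nonempty interior. Let $\varphi$ be a smooth probability density with compact support in that interior. For $y=(t,x)$ and $0<\delta<1$, define the smooth function
$$W_q^\delta(y)=\int W_q(y_\delta)\,\varphi(y')\,dy',\qquad y_\delta=(1-\delta)y+\delta y'.$$
The points $y_\delta$ stay in a compact subset of the interior, and $|y_\delta-y|\le c\delta$. Apply (8) to short segments from $y_\delta$ in the direction $(1,F_q(y,\omega))$. Since $F_q$ is a polynomial of degree at most two in $\omega$,
$$\mathcal L_qW_q^\delta(y,\omega)\le\sup_{y'}|F_q(y,\omega)-F_q(y_\delta,\omega)|\le c\delta(1+|\omega|^2).$$
The Lipschitz bound in $x$ and the one-sided bound in $t$ give
$$W_q^\delta(a_q,x)\le W_q(a_q,x)+c\delta,\qquad W_q(b_q,x)\le W_q^\delta(b_q,x)+c\delta.$$
Also, $W_q^\delta\ge\epsilon$ on $\hat B_q$ for small $\delta$.

Choose $\lambda$ with $\lambda\ge1+\sigma^2|v|^2$ on every $D_q$. Then $\mathcal L_q(e_0+e_1-\lambda t)\le-(1+|\omega|^2)$. Put
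$$V_q=W_q^\delta-\epsilon/2+\sqrt\delta\,\big(e_0+e_1-\lambda t-\operatorname{depth}(q)\big).$$
For small $\delta$, these estimates and (7) give, with some $c'>0$,
$$\begin{aligned}
&\mathcal L_qV_q\le-c'(1+|\omega|^2)\ \text{ on }D_q,&&V_q>0\ \text{ on }\hat B_q,\\
&V_{q'}(b_q,x)<V_q(b_q,x)\ \text{ for }x\in K,\ x_G\in C_{q'},\qquad&&V_o(0,x^0(\cdot))<0\ \text{ on }X_0.
\end{aligned}\tag{9}$$
Replace each $V_q$ by $\frac\eta2(1-\exp(-\beta V_q))$. This preserves (9) with a new $c'$, and for large $\beta$ it gives the two bounds in the statement. Then approximate each $V_q$ by a polynomial in $\mathcal C^1(D_q)$. All these inequalities persist, because $|F_q|\le c(1+|\omega|^2)$.

**Step 4: SOS representations.** Let $S=\{g_i\ge0\}$, and suppose some member of $\mathcal Q(S)$ has a compact nonnegativity set. Then every polynomial positive on $S$ lies in $\mathcal Q(S)$ [22]. Moreover, every symmetric polynomial matrix that is positive definite on $S$ has the form $\Sigma_0+\sum g_i\Sigma_i$ with SOS matrices $\Sigma_i$ [23]. The hypothesis holds for $D_q$ and for all the compact sets in (5).

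Write $-\mathcal L_qV_q=\bar\omega^\top\Gamma_q(t,x)\bar\omega$, where $\bar\omega=(1,\omega)$ and $\Gamma_q$ is a symmetric polynomial matrix. By (9), homogeneity and continuity, $\Gamma_q\succeq c'I$ on $D_q$. The matrix theorem gives the first constraint of (5). The scalar theorem gives the others, for any $\pi$ that strictly exceeds $\max\{0,1+V_o(0,x^0(\cdot))\}$ on $\mathcal B$. ∎

### B. Recovery of the BRS

A *table* is a switched controller whose laws are constants in $\operatorname{int}U$ and whose guards are rational cubes or the whole space. It is *rational* if its input values and switching times are rational. There are countably many rational tables.

**Theorem 3.** *Let Assumption 1 hold, let $\boldsymbol\Delta$ satisfy (a)–(d), and use any complete list.*

*(i) Let $\kappa$ be a polynomial switched controller. Every set $\Omega$ certified by (5) lies in $\mathcal D(\kappa)$, and every compact subset of $\mathcal D(\kappa)$ lies in such an $\Omega$. With $J^*=\operatorname{vol}(\mathcal B\setminus\mathcal D(\kappa))$, a feasible point of cost $J$ satisfies*
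$$\operatorname{vol}(\mathcal D(\kappa)\setminus\Omega)\le J-J^*,\qquad\text{and}\qquad\lim_{N\to\infty}\lim_{\ell\to\infty}J_{N,\ell}=J^*.$$

*(ii) The BRS is the union of the sets $\mathcal D(\kappa)$ over all rational tables $\kappa$.*

*Consequently, a state belongs to the BRS if and only if it is certified by (5) for some polynomial switched controller, some $N$ and some degree.*

*Proof.* (i) The constraints make $\Omega_q$ disjoint from $\hat B_q$, so $\Omega\subseteq\mathcal D(\kappa)$ by Theorem 1. By completeness, Proposition 2 applies to every nonempty compact $X_0\subseteq\mathcal D(\kappa)$. Each certified set equals $\{\xi\in X:V_o(0,x^0(\xi))<0\}$, so $\mathcal D(\kappa)$ is open.

Since $\pi\ge0$ on $\mathcal B$ and $\pi\ge1$ on $\mathcal B\setminus\Omega$, we have $J\ge J^*+\operatorname{vol}(\mathcal D(\kappa)\setminus\Omega)$. In Step 4 we may choose $\pi$ within $\eta$ of its lower bound. For $N\ge N_0$ this gives
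$$\lim_{\ell}J_{N,\ell}\le\operatorname{vol}(\mathcal B\setminus X_0)+2\eta\operatorname{vol}\mathcal B.$$
Let $\eta\to0$ and let $X_0$ exhaust $\mathcal D(\kappa)$. If $\mathcal D(\kappa)$ is empty, $V_q=0$ and $\pi=1$ are optimal.

(ii) Each $\mathcal D(\kappa)$ lies in the BRS by (i) and Theorem 1. For the converse, we discretize a given strategy, as is customary in differential games [24]. Let $\xi\in\mathrm{BRS}$, with a controller $\kappa$ and times $t_i$ as in Definition 1.

A *position* at stage $i$ is the pair $(u,x_G)$ of a solution from $\xi$ on $[0,t_i]$ with $u\in U$ and $x_G\in X$ throughout. We use the $\mathcal L_2$ distance for $u$ and the supremum distance for $x_G$. A solution *continues* a position $p$ if its input and state agree with $p$ on $[0,t_i]$. Its $\omega$ and $\Delta$ are not prescribed.

A table starting at $t_i$ *wins* $p$ if no solution that continues $p$ under this table fails. At stage $L$, the empty table wins $p$ when $x_G(T)\in X_T$.

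The positions won by a given table form a relatively open set. At stage $L$ this holds because $X_T$ is open. At earlier stages, let $p_n\to p$, where each $p_n$ has a failing continuation, stopped at its first failure. Along a subsequence these follow the same branch, and their inputs converge. Lemma 2 and completeness give a failing continuation of $p$.

We show by backward induction that every position generated by $\kappa$ is won by some table. This is clear at stage $L$. Let $p$ be such a position at stage $i<L$.

Divide $[t_i,t_{i+1}]$ into $n$ equal steps with endpoints $\tau_0,\dots,\tau_n$. At each $\tau_j$, $j\ge1$, read a closed cube of the grid of mesh $1/n$ that contains $x_G(\tau_j)$. Let $c_j$ be its center, and let $c_{-1}=c_0$ be the final state of $p$. Let $\hat x$ follow $p$ up to $t_i$ and then interpolate linearly the values $\hat x(\tau_j)=c_{j-1}$.

By causality, the cubes read up to $\tau_j$ determine $\kappa(\hat x)$ on $[\tau_j,\tau_{j+1}]$. On this interval, apply a step function with values in $\operatorname{int}U$ that is within $1/n$ of $\kappa(\hat x)$ in $\mathcal L_2$. Only finitely many cubes meet $X$, so this rule is a finite tree of constant inputs.

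Take any sequence of continuations of $p$ under these rules, with $n\to\infty$, each stopped on leaving $X$ or at $t_{i+1}$. By Lemma 2, the states converge uniformly along a subsequence. By equicontinuity, the correspondingly stopped paths $\hat x$ have the same limit $x_G$. All of them agree with $p$ on $[0,t_i]$. By the continuity in Definition 1, the inputs converge to $\kappa(x_G)$ up to the limiting stopping time. The limit is thus a closed-loop solution for $\kappa$. For large $n$, this has two consequences.

First, no continuation leaves $X$ by time $t_{i+1}$. Otherwise a limit would be a failing solution for $\kappa$.

Second, for each string of $n$ cubes, a single table wins all the stage-$(i+1)$ positions reached with that string. Suppose this is false for infinitely many $n$, and pick a position $p_n$ for each offending string. A subsequence converges to a position $p'$ generated by $\kappa$. By induction and openness, one table wins a neighborhood of $p'$. Positions sharing the string of $p_n$ have the same input as $p_n$, and by equicontinuity their distance from $p_n$ tends to zero uniformly. They all eventually lie in that neighborhood, a contradiction.

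Attach the corresponding table after each string, using an arbitrary table for strings that do not occur. The result wins $p$, which completes the induction. At stage $0$ we obtain a table $\kappa'$ with $\xi\in\mathcal D(\kappa')$.

Finally, approximate its switching times and input values by rationals. If approximations converging to $\kappa'$ all had failing solutions from $\xi$, Lemma 2 would give one for $\kappa'$. Hence some rational table works. ∎

For the list (6), take $Y=0$ as the second IQC. The relations $e_j=e_2+x_\psi^\top Y_jx_\psi$, $j\ge3$, hold initially and are preserved by the dynamics. They can therefore be substituted into $V_q$ and into the SOS identities. At any accuracy, the storage functions then need only three variables besides $(t,x_G,x_\psi)$, namely $e_0,e_1,e_2$.

Theorem 3 gives the following procedure.

> **Algorithm 1: Convergent inner-approximation**
>
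> **Input:** a complete list and an enumeration of the rational tables. Set $A_0=\emptyset$.
>
> **For** $j=1,2,\dots$:
> 1. For each of the first $j$ tables and each $N\le j$, find a feasible point of (5) with $\ell=j$ and cost within $1/j$ of the optimum.
> 2. Let $A_j$ be the union of $A_{j-1}$ and the resulting certified sets.

Every $A_j$ lies in the BRS, and each of its points comes with a controller. By (i), $\operatorname{vol}(\mathcal D(\kappa)\setminus A_j)\to0$ for each rational table. By (ii), $\operatorname{vol}(\mathrm{BRS}\setminus A_j)\to0$. The enumeration is not meant to be efficient. Part (i) applies equally to a polynomial controller designed by other means, such as the iteration in [1].

### C. Order of the Filter

**Theorem 4.** *In the setting of Theorem 3, suppose the operators in $\boldsymbol\Delta$ share a Lipschitz constant. Let $\kappa$ be a single polynomial law, and let $X_0\subseteq\mathcal D(\kappa)$ be nonempty and compact. Let $Z$ be the set of terminal states of closed-loop solutions from $X_0$. There are $C$ and $\nu_0$ with the following property for all $\nu\ge\nu_0$.*

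*Replace $X_T$ by any target as in Assumption 1 that contains the closed $C/\nu$-neighborhood of $Z$. Then (5) certifies $X_0$ using the gain bound and finitely many IQCs (6) of order $\nu$.*

*Proof.* Apply Step 1 of Proposition 2 to the list of Theorem 2, and let $\nu_0\ge1$ bound the orders of its first $N_0$ members. For $\nu\ge\nu_0$, use the admissible list formed by the gain bound and a dense sequence in $\mathcal Y_\nu$. It implies all lower-order IQCs, since their matrices can be padded with zeros. Its closed-loop $\infty$-paths from $X_0$ therefore keep $x_G\in X$ and $u\in\operatorname{int}U$. By Proposition 2, it suffices to show that those defined on $[0,T]$ end within $C/\nu$ of $Z$.

Take such a path, and write the closed loop as $\dot x_G=f_0+f_1w+f_2d$ with $f_i=f_i(t,x_G)$. Along it, $x_G$, $v$ and $f_1$ are bounded in $H^1$, uniformly in the path and in $\nu$. The best $\mathcal L_2$ approximation of an $H^1$ function by polynomials of degree less than $\nu$ has error at most $c/\nu$ times its $H^1$ norm [25]. Multiplication by $\exp(\pm m\tau)$ is bounded on both spaces, so
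$$\|\phi-P_\nu\phi\|\le c\nu^{-1}\|\phi\|_{H^1}.$$

Lemma 1 now gives $\Delta\in\boldsymbol\Delta$ and $\tilde v$ with $\|\tilde v-v\|\le c/\nu$ and $\|P_\nu(\Delta(\tilde v)-w)\|\le c/\nu$. By the Lipschitz property, $r=w-\Delta(v)$ satisfies $\|P_\nu r\|\le c/\nu$. Also $\|r\|\le c$. Hence
$$|\langle r,\phi\rangle|\le\|P_\nu r\|\,\|\phi\|+\|r\|\,\|\phi-P_\nu\phi\|\le c\nu^{-1}\|\phi\|_{H^1}.$$
Put $E(t)=\int_0^tf_1r\,d\tau$. Testing with the rows of $f_1$ gives $|E(T)|\le c/\nu$. Testing with $\phi(\tau)=f_1^\top\int_\tau^Tg$, where $\|g\|=1$, gives $\|E\|\le c/\nu$.

Let $x_G'$ be the closed-loop solution with this $\Delta$ and with the same $d$ and initial state. It exists on $[0,T]$. Indeed, cut off the coefficients and $h$ outside $\mathcal B$ and apply Picard iteration, using that $\Delta$ is causal and Lipschitz. The result cannot leave $X$, because $X_0\subseteq\mathcal D(\kappa)$.

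Subtracting the integral equations and applying Cauchy–Schwarz gives
$$|x_G(t)-x_G'(t)|\le|E(t)|+c\|x_G-x_G'\|_t.$$
Gronwall's inequality yields $\|x_G-x_G'\|\le c\|E\|$. Taking $t=T$ then gives $|x_G(T)-x_G'(T)|\le C/\nu$. ∎

## V. Examples

### A. A Gap That No Filter or Multiplier Closes

Let $\dot x_1=w$, $\dot x_2=d$, $v=1$ and $T=R=1$. The control plays no role. Let $\boldsymbol\Delta$ consist of all causal operators of gain at most one. Take $X=X_T=(-r_1,r_1)\times(-r_2,r_2)$, where $r_1,r_2>1$ and
$$(r_1r_2^2+1)^2(r_2^2-1)<1.\tag{10}$$
This holds for $r_1=r_2=1.05$. It also holds for arbitrarily large $r_1$ when $r_2$ is close to one. Each coordinate can be moved by at most 1, and this bound is attained. Hence $\mathrm{BRS}=\{|\xi_i|<r_i-1,\ i=1,2\}$.

With the gain bound as the only IQC, consider
$$g_1^\pm=\pm x_1+\tfrac12e_1+1-t-r_1,\qquad g_2^\pm=\pm x_2+\tfrac12(e_0+1-t)-r_2.$$
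Their derivatives are $-\frac12(w\mp1)^2$ and $-\frac12(d\mp1)^2$. Thus $V_o=\sum_{i,\pm}\exp(\beta g_i^\pm)-1$ satisfies Theorem 1 with $\rho=\infty$ for every $\beta>0$. The certified sets exhaust the BRS as $\beta\to\infty$.

In contrast, the theorems of [1] certify no point. Suppose they certify $\xi$ using some IQC valid for $\boldsymbol\Delta$. Let $E_t(v,w)$ be its budget, including any terminal cost. Integrating the dissipation inequality shows that every $(w,d)$ with
$$\|d\|_t^2-E_t(1,w)<1\quad\text{for all }t\le1\tag{11}$$
takes $\xi$ into $X_T$.

First let $w=0$ and $d=\pm r_2$, with the sign chosen so that the target is missed. Then (11) is violated at some time $t_*$. Since $E_{t_*}(1,0)\ge0$,
$$t_*\ge r_2^{-2},\qquad E_{t_*}(1,0)\le r_2^2-1.$$

Next put $\mu=r_1r_2^2$ and $d=0$. Let $w=\pm\mu$ on $[1-r_2^{-2},1]$ and $w=0$ earlier, again with the sign chosen to miss the target. Fix $t$. Let $y$ and $y_0$ be the pairs $(1,w)|_{[0,t]}$ and $(1,0)|_{[0,t_*]}$, each delayed so that it ends at time 1.

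Wherever the second component of $y$ is nonzero, both first components equal 1. The two pairs $y\pm(\mu+1)y_0$ therefore satisfy $|w|\le|v|$ pointwise, and so they belong to $\mathcal G_1$. Adding their IQCs and using time invariance gives
$$E_t(1,w)+(\mu+1)^2E_{t_*}(1,0)\ge0.$$
By (10), $-E_t(1,w)<1$ for every $t$. Thus (11) holds although the target is missed, a contradiction.

### B. The Need for Switching

Let $\dot x_1=d$, $\dot x_2=u$, $|u|\le1$ and $T=R=1$, with no perturbation. Let $X$ be the open disc of radius 2, and let
$$X_T=\{x_2>0,\ x_1>-0.9\}\cup\{x_2<0,\ x_1<0.9\}.$$
From the origin, apply $u=0$ until time $1/2$, and then apply $u=\pm1/2$ according to the sign of $x_1(1/2)$. Afterwards $x_1$ moves by at most $\sqrt{1/2}<0.9$, so the origin is in the BRS.

Now take any admissible locally Lipschitz law $k(t,x_G)$ and constant disturbances $d=\theta\in[-1,1]$. Then $x_2(1)$ is continuous in $\theta$. To reach the target, it must be negative at $\theta=-1$ and positive at $\theta=1$. It therefore vanishes for some $\theta$, and there the target is missed. Theorem 3(ii) would thus be false with one-node controllers.

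## VI. Conclusions

Storage functions that depend on the IQC budgets, together with switched feedback, turn the sufficient conditions of [1] into a characterization of the BRS. This holds under Assumption 1 for every gain-bounded, closed, scale- and shift-invariant perturbation class. For a fixed polynomial controller, the certificates come from convergent semidefinite programs. We leave open the case of feedthrough from $(w,d)$ to $v$, bounds on the degrees and on the number of IQCs, and an efficient search over controllers.
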